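# A Sharp Sample Size Threshold for Model Collapse in Singular Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When each generative model is trained on samples from its predecessor, collapse can be prevented by increasing the sample sizes $n_t$. Superlinear growth is known to suffice for estimators with negligible bias. Neural networks and mixtures fall outside this theory: they are not identifiable, their Fisher information degenerates, and their bias can be as large as their sampling error. We determine the exact threshold for likelihood training of such models. For analytic families on compact subanalytic parameter sets, which include softmax transformers with bounded weights and Gaussian location mixtures, collapse is prevented if and only if $\sum_t1/n_t<\infty$. The largest squared Hellinger error along the whole trajectory has expectation $O(\sum_t1/n_t)$, and this order is sharp. Training may stop at approximate stationary points. We also show that classical regularity does not give this threshold. We construct a one-dimensional $C^1$ Gaussian model whose maximum likelihood estimator is asymptotically efficient, yet whose critical growth rate is $t^2$.

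## 1 Introduction

Generative models increasingly learn from the output of earlier models. Each round adds estimation error, and the accumulated error can erase the original distribution, an effect called model collapse (Shumailov et al., 2024). One remedy keeps real data in the training set (Gerstgrasser et al., 2024; Turgeman and Tirer, 2026). Barzilai and Shamir (2025) justify this remedy for maximum likelihood estimation (MLE) in identifiable models with nondegenerate Fisher information, and show that consistency of the MLE is not enough.

Without real data, one can enlarge the synthetic sample. Superlinear growth suffices in Gaussian models (Chazelle and Wang, 2016; Shumailov et al., 2023). Unconstrained discrete distributions are also well understood (Seddik et al., 2024; Suresh et al., 2025), with risk bounded by a multiple of $\sum_t1/n_t$ (Bakshi and Chakraborty, 2026). For a class of diffusion models, Fu et al. (2024) obtain a guarantee under quartic growth.

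The closest work to ours is that of Xu, He and Cheng (2025), who treat the successive estimates as a random walk. For a uniformly root-$n$ concentrated estimator, they show that $n_t=nt^{1+s}$ with $s>0$ suffices when the bias is uniformly of order $1/n$. With bias of order $n^{-1/2}$ their guarantee requires $nt^{2+s}$, and they give an estimator for which this is needed.

Most generative models are *singular*: the set of distributions they represent has corners, cusps and self-intersections (Watanabe, 2009). Near such points the fitted distribution can have bias of order $n^{-1/2}$, and the parameters can converge at rate $n^{-1/4}$ or more slowly. The bounds above then ask for quadratic growth or more. This leaves the following question:

*How fast must the synthetic sample grow when the model is a neural network or a mixture?*

We show that the threshold is the same as for a Gaussian mean. The proof finds approximate coordinates on the model in which every likelihood fit has bias $O(1/n)$, uniformly across the singularities. Our contributions are as follows.

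- We bound the largest squared Hellinger error over all generations by $C\sum_t1/n_t$, with no assumption on identifiability, Fisher information or bias. For language models the error has a Gaussian tail.
- We prove a matching lower bound and deduce that $\sum_t1/n_t<\infty$ is necessary and sufficient. Both directions cover local maximizers and inexact training.
- We construct a classically regular model in which the MLE fails under $n_t=\lceil nt^a\rceil$ for every $a<2$. The quadratic bound of Xu et al. is therefore attained by the MLE itself.

Our main tool is the Lipschitz stratification of Mostowski (1985) and Parusiński (1988, 1994), which Lai and Song (2025) have applied to the subgradient method. Test functions with tangent gradients are classical for reflected diffusions (Stroock and Varadhan, 1971), and Drusvyatskiy and Larsson (2015) construct $C^1$ functions of this kind on stratified sets. We need quantitative second-order control, in an infinite-dimensional space of densities, with gradients that lift to bounded parameter directions.

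Section 2 describes the setting, and Section 3 gives the one-step expansion. Section 4 establishes the threshold, and Section 5 presents the regular counterexample. All proofs are in the Appendix.

**Notation.** The norm $\|\cdot\|$ is Euclidean or Hilbertian, and $\|\cdot\|_{L^m}$ is the $L^m$ norm of a random variable. We write $D$ for the derivative and $\operatorname{Lip}$ for the Lipschitz constant. Positive constants $c,C$ may change between lines and depend only on the model unless stated otherwise.

## 2 Preliminaries

### 2.1 Singular Generative Models

Let $\{\mathbb P_\theta:\theta\in\Theta\}$ have densities $r_\theta=r(\theta,\cdot)$ with respect to a probability measure $Q$ on $\mathcal X$. Since different parameters may give the same distribution, we measure error by the Hellinger distance
$$h(\theta,\theta')=\|\sqrt{r_\theta}-\sqrt{r_{\theta'}}\|_{L^2(Q)}.$$

**Assumption 1.** The set $\Theta\subset\mathbb R^p$ is compact and subanalytic.

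Bounded subanalytic sets are those built from analytic inequalities on compact boxes by finitely many Boolean operations and projections. See van den Dries and Miller (1996) for their basic properties.

**Assumption 2.** There are a bounded open set $U\subset\mathbb C^p$ containing $\Theta$ and a function $B\ge1$ on $\mathcal X$ with $\mathbb E_QB^{40}<\infty$ such that $r$ extends to a measurable function on $U\times\mathcal X$, holomorphic in its first argument, with
$$|r(z,x)|\le B(x)\quad(z\in U),\qquad r(\theta,x)\ge1/B(x)\quad(\theta\in\Theta).$$

The exponent 40 is not optimized. The following models satisfy both assumptions.

**Example 1 (Language Models).** Let $\mathcal X$ be the set of token strings of bounded length over a finite vocabulary. Take any network with weights in a compact box and softmax output, built from sums, products, ReLU, GELU, softmax attention and layer normalization with a positive offset. Here $B$ is constant.

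**Example 2 (Mixtures).** Take $\sum_{j\le k}\pi_jN(\mu_j,I)$, with $\pi$ in the closed simplex and the $\mu_j$ in a compact box. Components may coincide or have weight zero.

**Example 3 (Decoders and Regression).** Take $x=g(\theta,z)+N(0,I)$, with $g$ real analytic, $\theta$ in a compact box, and $z$ drawn from a fixed compactly supported law. The variable $z$ may be latent or observed.

### 2.2 Model Collapse Setup

Put $\widehat\theta_0=\theta^\star\in\Theta$. Given the past $\mathcal F_t$, draw $x_{t,1},\dots,x_{t,n_t}$ independently from $\mathbb P_{\widehat\theta_t}$, and let
$$\ell_t(\theta)=\frac1{n_t}\sum_{l=1}^{n_t}\log r(\theta,x_{t,l}).$$
Let $\mathcal V_\theta$ be the linear span of the velocities at $\theta$ of two-sided $C^1$ curves in $\Theta$. At interior points, $\mathcal V_\theta=\mathbb R^p$. The next estimate $\widehat\theta_{t+1}\in\Theta$ is any measurable *likelihood fit* with deterministic tolerance $\eta_t\ge0$, meaning that
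$$\ell_t(\widehat\theta_{t+1})\ge\ell_t(\widehat\theta_t)-\eta_t,\qquad |D\ell_t(\widehat\theta_{t+1})a|\le\eta_t\|a\|\quad\text{for all }a\in\mathcal V_{\widehat\theta_{t+1}}.\tag{1}$$

The global MLE satisfies (1) with $\eta_t=0$. So does any local maximizer that fits the data at least as well as its parent. An ascent method started from the previous checkpoint satisfies (1) once its gradient is small.

For schedules $n_t=\lceil c_tn\rceil$ with $c_0=1$ and $c_t\ge1$, we follow Xu et al. (2025) and say that *collapse is prevented* if
$$\lim_{n\to\infty}\limsup_{T\to\infty}\mathbb P\big(h(\widehat\theta_T,\theta^\star)\ge\epsilon\big)=0\quad\text{for all }\epsilon>0,\ \theta^\star\in\Theta.\tag{2}$$
In an identifiable model, compactness makes (2) equivalent to the same statement for $\|\widehat\theta_T-\theta^\star\|$.

## 3 Recursive Training: A Random Walk on a Singular Set

For motivation, consider a Gaussian mean constrained to a closed set $K$. One step of the MLE moves $\theta$ to the point $\theta'\in K$ nearest to $\theta+\sigma\xi$, where $\sigma=n^{-1/2}$ and $\xi$ is standard normal. Near a corner of $K$, the mean displacement has order $\sigma$.

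Suppose that $f$ has a Lipschitz gradient that is tangent at each point to the smooth piece of $K$ containing that point. The residual $\theta+\sigma\xi-\theta'$ is normal to the piece containing $\theta'$. Hence
$$f(\theta')-f(\theta)=\langle\nabla f(\theta'),\sigma\xi\rangle+O(\sigma^2\|\xi\|^2)=\langle\nabla f(\theta),\sigma\xi\rangle+O(\sigma^2\|\xi\|^2),$$
so $f(\theta')$ has bias of order $\sigma^2$. The next lemma provides such functions at every resolution $\delta$ for all the models of Section 2. For $m\ge2$, put
$$b_m=\sup_\theta\|B^6\|_{L^{2m}(\mathbb P_\theta)}.$$
Assumption 2 makes $b_2$ and $b_3$ finite.

**Lemma 1.** *Under Assumptions 1 and 2, there is a map $u:\Theta\to\mathbb R^k$ with $c\,h(\theta,\theta')\le\|u(\theta)-u(\theta')\|\le C\,h(\theta,\theta')$ and the following property. For every $i\le k$ and $\delta\in(0,1]$, there are functions $f:\Theta\to\mathbb R$ and $S_\theta:\mathcal X\to\mathbb R$ such that:*

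*(a) $|f-u_i|\le C\delta$ and $|f(\theta)-f(\theta')|\le Ch(\theta,\theta')$.*

*(b) $\mathbb E_\theta S_\theta=0$, $|S_\theta|\le CB^2$, and $\theta\mapsto(\mathbb E_\theta S_\theta^2)^{1/2}$ is $(C/\delta)$-Lipschitz with respect to $h$.*

*(c) For every likelihood fit and every $m\ge2$,*
$$f(\widehat\theta_{t+1})-f(\widehat\theta_t)=\frac1{4n_t}\sum_{l=1}^{n_t}S_{\widehat\theta_t}(x_{t,l})+R_t,\qquad \mathbb E\big[|R_t|^m\mid\mathcal F_t\big]^{1/m}\le\frac{Cmb_m^2}{\delta}\Big(\frac1{n_t}+\eta_t\Big).$$

*Moreover, for all but finitely many distributions $\mathbb P_{\theta^\star}$, these choices can be made so that $\mathbb E_{\theta^\star}S_{\theta^\star}^2>0$.*

## 4 Synthetic Data Expansion in Singular Models

### 4.1 A Bound for the Whole Trajectory

For $1\le T\le\infty$, define
$$\tau_T=\sum_{t<T}\Big(\frac1{n_t}+\eta_t\Big).$$
Replacing $u_i$ by $f$ costs $\delta$, and the remainders in Lemma 1 sum to order $\tau_T/\delta$. Balancing the two gives our main result.

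**Theorem 1.** *Under Assumptions 1 and 2, for every $\theta^\star$, every schedule, every sequence of likelihood fits and every $m\ge2$,*
$$\Big\|\sup_{t\le T}h(\widehat\theta_t,\theta^\star)\Big\|_{L^m}\le Cb_m\sqrt{m\,\tau_T}.$$
*If $B$ is bounded, then for every $\epsilon>0$,*
$$\mathbb P\Big(\sup_{t\le T}h(\widehat\theta_t,\theta^\star)\ge\epsilon\Big)\le C\exp(-c\epsilon^2/\tau_T).\tag{3}$$
*Whenever $\tau_\infty<\infty$, the distributions $\mathbb P_{\widehat\theta_t}$ converge almost surely in Hellinger distance.*

Thus the entire trajectory obeys the bound for a single fit to $1/\tau_T$ real observations. Xu et al. (2025, Example 5) prove a tail of the form (3) for the last iterate of a Gaussian mean. By Example 1, it holds for all iterates of a transformer. Optimization error is harmless once the tolerance is of order $1/n_t$.

### 4.2 Necessity

A walk on a singular set could conceivably be trapped by the singularities, so that a smaller schedule would suffice. The next result excludes this outside a finite set.

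**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $\eta_t\le1/n_t$. For all but finitely many distributions $\mathbb P_{\theta^\star}$, there are $c,C,\epsilon_0>0$, depending on the model and $\theta^\star$, such that every sequence of likelihood fits satisfies the following.*

*(1) If $\tau_T\le\epsilon_0$ and $T<\infty$, then $c\tau_T\le\mathbb E\,h^2(\widehat\theta_T,\theta^\star)\le C\tau_T$.*

*(2) If $\tau_\infty=\infty$, $0<\epsilon\le\epsilon_0$, and $n_t\ge\epsilon^{-4}$ for all large $t$, then*
$$\limsup_{T\to\infty}\mathbb P\big(h(\widehat\theta_T,\theta^\star)\ge\epsilon\big)\ge1-C\epsilon.$$

Some exceptional set is unavoidable, because the model may have isolated points. Combining the two theorems gives the threshold.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold, that the model contains infinitely many distributions, and that $\eta_t\le1/n_t$. Then any rule for choosing likelihood fits prevents collapse if and only if*
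$$\sum_{t=1}^\infty\frac1{c_t}<\infty.$$

For instance, $c_t\asymp t\log^2t$ suffices in Examples 1–3, whereas $c_t\asymp t\log t$ fails unless the model is a single distribution.

**Remark 1.** The threshold does not depend on the architecture. The constants do, and our proof gives no estimate of them in terms of network size. The results do not cover unbounded weights, and the necessity statement concerns likelihood fits rather than arbitrary estimators.

## 5 Is Classical Regularity Enough?

One might expect Corollary 1 to hold for any model with a well-behaved MLE. It does not.

**Theorem 3.** *There is an embedded closed $C^1$ curve $\Theta\subset\mathbb R^2$ for which the recursive global MLE in $\{N(\theta,I_2):\theta\in\Theta\}$ behaves as follows under $c_t=t^a$.*

*(1) If $a>2$, collapse is prevented.*

*(2) If $0<a<2$, then for every $n$ and every $\theta^\star\in\Theta$,*
$$\limsup_{T\to\infty}\mathbb P\big(\|\widehat\theta_T-\theta^\star\|\ge1/16\big)\ge1/2.$$

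This model satisfies Assumption 2, is identifiable, and has Fisher information one in arclength. Its MLE is the point of the curve nearest to the sample mean. Because the curve is $C^1$, the MLE is asymptotically normal and efficient, and its error is at most twice that of the sample mean. It thus satisfies Assumptions 1 and 4 of Xu et al. (2025).

The curve has small asymmetric ripples at infinitely many scales. When the sampling noise matches one of these scales, the ripples turn it into a steady drift, as in a Brownian ratchet (Reimann, 2002). Theorem 1 shows that the singularities of a subanalytic model cannot sustain such a drift.

# Appendix

We use the following published results.

**(R1) Division with bounds** (Gunning and Rossi, 1965, Chapter II). The ring of holomorphic germs at $\zeta\in\mathbb C^N$ is Noetherian. Let $g_1,\dots,g_k$ be holomorphic on a neighborhood $\Omega$ of $\zeta$. There are a polydisc $V\ni\zeta$ and a constant $C$ such that every bounded holomorphic $F$ on $\Omega$ with germ in the ideal $(g_1,\dots,g_k)$ equals $\sum\alpha_ig_i$ on $V$, with $\alpha_i$ holomorphic and $\sup_V|\alpha_i|\le C\sup_\Omega|F|$.

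**(R2) Lipschitz stratification** (Parusiński, 1988, Proposition 1.5; Parusiński, 1994; Nguyen and Valette, 2016, Theorem 2.6). A nonempty compact subanalytic set $Y$ has a filtration by compact subanalytic sets $\emptyset\ne Y^0\subset\dots\subset Y^d=Y$, where $Y^0$ is finite and $Y^j\setminus Y^{j-1}$ is empty or a $j$-dimensional $C^1$ manifold, with the following property. Let $\mathcal T_y$ be the tangent space of the manifold containing $y$, with $\mathcal T_y=\{0\}$ on $Y^0$. Call a vector field $v$ *tangent* if $v(y)\in\mathcal T_y$ everywhere. If $j\ge1$ and $Z$ is compact with $Y^{j-1}\subset Z\subset Y^j$, then every $\Lambda$-Lipschitz tangent field on $Z$ extends to a $C\Lambda$-Lipschitz tangent field on $Y$. A prescribed compact subanalytic subset can be required to be a union of connected components of these manifolds, which are called strata. (Compatibility with a single point ensures $Y^0\neq\emptyset$.)

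**(R3) Quasiconvex pieces** (Kurdyka, 1992). A bounded subanalytic set is a finite union of sets $A$ in which any two points $y,y'$ are joined by a Lipschitz path in $A$ of length at most $C\|y-y'\|$.

**(R4) Extension of jets** (Wells, 1973; Azagra et al., 2018). Let $Z$ be a subset of a Hilbert space $\mathcal H$. Suppose that $G:Z\to\mathcal H$ satisfies
$$\|G(w)-G(w')\|\le M\|w-w'\|,\qquad|\langle G(w),w'-w\rangle|\le M\|w-w'\|^2.$$
Then some $b\in C^1(\mathcal H)$ has $b=0$ and $\nabla b=G$ on $Z$, and $\operatorname{Lip}(\nabla b)\le CM$ with $C$ absolute.

**(R5) Martingale moments** (Rio, 2009). Martingale differences $d_l$ satisfy $\|\sum d_l\|_{L^m}^2\le(m-1)\sum\|d_l\|_{L^m}^2$ for $m\ge2$. The Hilbert-valued case follows from the real case by applying an independent isonormal Gaussian functional.

## A.1 Proof of Examples

**Proof of Example 1.** Each layer is continuous and has a subanalytic graph over compact boxes, and its inputs are bounded. Hence the map $w\mapsto\pi(w)$ from weights to string probabilities is continuous, subanalytic and bounded away from zero. Let $\Theta$ be its graph and let $Q$ be uniform. The density $r((w,\pi),x)=|\mathcal X|\pi_x$ is linear in the parameter, so Assumption 2 holds with constant $B$.

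Local maximizers over the weights correspond to local maximizers over $\Theta$. Where $\pi$ is differentiable, a direction in $\mathcal V_\theta$ has the form $(a,D\pi(w)a)$ and has norm at least $\|a\|$. A bound $\eta_t$ on the weight gradient therefore implies the second condition in (1). ∎

**Proof of Examples 2 and 3.** Take $Q=N(0,I)$, multiplied by the law of $z$ when $z$ is observed. Each density is an average of functions $\exp(\mu^\top x-\mu^\top\mu/2)$. By compactness, the means and mixing weights extend to bounded holomorphic functions on a common neighborhood $U$. Thus $B(x)=Ce^{C\|x\|}$ gives both bounds. ∎

## A.2 Proof of Lemmas

The proof of Lemma 1 uses three auxiliary lemmas. They reduce the model to finitely many coordinates, stratify it, and construct functions with tangent gradients.

Regard $\mathbf r(x)=r(\cdot,x)$ as an element of the separable Hilbert space of square-integrable holomorphic functions on $U$. Then $\|\mathbf r(x)\|\le CB(x)$. For bounded measurable real $\phi$, put $u_\phi=\mathbb E_Q[\phi\,\mathbf r]$, and let $\mathcal E$ be the closed span of the $u_\phi$.

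If $e\perp\mathcal E$, then $\mathbb E_Q[\phi\langle\mathbf r,e\rangle]=0$ for every $\phi$, so $\langle\mathbf r,e\rangle=0$ almost surely. By separability, we may discard a null set and assume that $\mathbf r(x)\in\mathcal E$ for all $x$.

**Lemma A1.** *There are $\phi_1,\dots,\phi_k$ such that $u=(u_{\phi_1},\dots,u_{\phi_k})$ satisfies, for all $\rho\in\mathcal E$, $\theta,\theta'\in\Theta$ and $a,a'\in\mathbb R^p$,*
$$|\rho(\theta)-\rho(\theta')|\le C\|\rho\|\,\Delta,\tag{4}$$
$$|D\rho(\theta)a-D\rho(\theta')a'|\le C\|\rho\|\Big(\|Du(\theta)a-Du(\theta')a'\|+(\|a\|+\|a'\|)\Delta\Big),\tag{5}$$
*where $\Delta=\|u(\theta)-u(\theta')\|$. Moreover, $c\,h(\theta,\theta')\le\Delta\le C\,h(\theta,\theta')$.*

**Proof.** Fix $\zeta\in\Theta\times\Theta$. By (R1), the ideal generated by the germs at $\zeta$ of all the functions $u_\phi(z)-u_\phi(z')$ is generated by finitely many of them. For $\rho$ in the linear span of the $u_\phi$, (R1) then gives
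$$\rho(z)-\rho(z')=\sum_i\alpha_i(z,z')\big(u_{\phi_i}(z)-u_{\phi_i}(z')\big)$$
on a fixed polydisc, with $|\alpha_i|\le C\|\rho\|$. Cauchy's estimates give the same bound for $D\alpha_i$ on a smaller polydisc. The identity and its derivative in the direction $(a,a')$ yield (4) and (5) there.

Cover $\Theta\times\Theta$ by finitely many such polydiscs and collect their functions $\phi_i$. Both inequalities pass to all of $\mathcal E$ by continuity.

Finally, $\Delta\le C\,\mathbb E_Q|r_\theta-r_{\theta'}|\le Ch(\theta,\theta')$. Applying (4) to $\mathbf r(x)$ gives
$$|r_\theta-r_{\theta'}|\le CB\Delta,\qquad|\sqrt{r_\theta}-\sqrt{r_{\theta'}}|\le CB^{3/2}\Delta,\tag{6}$$
and hence the reverse bound. ∎

Taking $\theta'=\theta$ and $a'=0$ in (5) also gives
$$|Dr(\theta,x)a|\le CB(x)\|Du(\theta)a\|.\tag{7}$$

Tangent directions of $u(\Theta)$ must be realized by bounded directions in $\Theta$. To arrange this, we stratify the mapping cylinder
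$$Y=\{(u(\theta),s\theta,s):\theta\in\Theta,\ 0\le s\le1\}\subset\mathbb R^k\times\mathbb R^p\times\mathbb R.$$
This set is compact and subanalytic. Apply (R2) so that the base $\{s=0\}$ is a union of strata. We say that $\theta$ *represents* the point $(u(\theta),s\theta,s)$, and write vectors as $e=(e^u,e^z,e^s)$.

Let $\mathcal H=L^2(Q)\oplus\mathbb R^{p+1}$, and define $\Psi:Y\to\mathcal H$ and $L:\mathcal H\to\mathbb R^{k+p+1}$ by
$$\Psi(u(\theta),s\theta,s)=(\sqrt{r_\theta},s\theta,s),\qquad L(g,z,s)=\big((\mathbb E_Q[\phi_ig^2])_{i\le k},z,s\big).$$
By Lemma A1, $\Psi$ is well defined and bi-Lipschitz. The map $L$ has a Lipschitz derivative, and $L\circ\Psi$ is the identity. Put $K=\Psi(Y)$ and $K^j=\Psi(Y^j)$.

**Lemma A2.** *(a) If $\theta$ represents $y$ and $e\in\mathcal T_y$, there is $a\in\mathcal V_\theta$ with $Du(\theta)a=e^u$. If $e=v(y)$ for a $\Lambda$-Lipschitz tangent field $v$ on $Y$, one can take $\|a\|\le C\Lambda$.*

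*(b) The formula*
$$J_ye=\Big(\frac{Dr(\theta,\cdot)a}{2\sqrt{r_\theta}},\,e^z,\,e^s\Big)$$
*defines a linear map on $\mathcal T_y$ with $DL(\Psi(y))J_ye=e$. With the spaces $\mathcal T_{\Psi(y)}=J_y\mathcal T_y$, the extension property in (R2) holds for $K$.*

*(c) Each $K^j\setminus K^{j-1}$ is a finite union of sets $A$ in which any $w,w'$ are joined by a Lipschitz path $\gamma$ in $A$ of length at most $C\|w-w'\|$, with $\gamma'\in\mathcal T_\gamma$ almost everywhere.*

**Proof.** (a) Suppose first that $s>0$. The vector $e$ is the velocity of a $C^1$ curve in $Y$. Dividing its second component by its third gives a $C^1$ curve in $\Theta$ with velocity
$$a=(e^z-e^s\theta)/s,$$
and $Du(\theta)a=e^u$. The components $v^z,v^s$ of a tangent field vanish at the base point $(u(\theta),0,0)$, which is within $Cs$ of $y$. Thus $\|a\|\le C\Lambda$ when $e=v(y)$.

Now let $y$ lie in the base. Any $e\in\mathcal T_y$ is the value of some Lipschitz tangent field $v$. Indeed, if $y\in Y^j\setminus Y^{j-1}$ with $j\ge1$, extend the field equal to $0$ on $Y^{j-1}$ and $e$ at $y$. Apply the first case to $v(u(\theta),s\theta,s)$ and let $s\downarrow0$. The resulting vectors are bounded by $C\Lambda$ in the fixed space $\mathcal V_\theta$, and any limit point is as required.

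(b) By (4) and (5), $J_ye$ does not depend on the choice of $\theta$ or $a$. Linearity and the identity for $DL$ follow from the definitions.

A $\Lambda$-Lipschitz tangent field $v$ on $Y$ vanishes on $Y^0$, so $\|v\|\le C\Lambda$. Choose vectors $a,a'$ for $v(y),v(y')$ as in (a). Then (5)–(7) give
$$\Big|\frac{Dr(\theta,\cdot)a}{\sqrt{r_\theta}}-\frac{Dr(\theta',\cdot)a'}{\sqrt{r_{\theta'}}}\Big|\le CB^4\Lambda\|y-y'\|.$$
Hence $Jv$ is $C\Lambda$-Lipschitz.

Conversely, let $V$ be a $\Lambda$-Lipschitz tangent field on a subset of $K$ containing $K^0$. It is bounded by $C\Lambda$, so $v=(DL\,V)\circ\Psi$ is a $C\Lambda$-Lipschitz tangent field, and $Jv=V\circ\Psi$. To extend $V$, extend $v$ by (R2) and apply $J$.

(c) Choose representatives $\theta(y)$ subanalytically. Partition $Y^j\setminus Y^{j-1}$ into finitely many subanalytic manifolds on which $\theta(\cdot)$ is $C^1$, and apply (R3) to each. If $\gamma$ is a Lipschitz path in a resulting piece, then $\theta\circ\gamma$ is Lipschitz. Almost everywhere, $\gamma'\in\mathcal T_\gamma$ and $Du(\theta(\gamma))(\theta\circ\gamma)'=(\gamma')^u$. By (5) and the chain rule, $(\Psi\circ\gamma)'=J_\gamma\gamma'$ almost everywhere. The images of the pieces under $\Psi$ are as required. ∎

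Let $\Pi_w$ denote the orthogonal projection of $\mathcal H$ onto $\mathcal T_w$.

**Lemma A3.** *For $i\le k$ and $\delta\in(0,1]$, there is $F\in C^1(\mathcal H)$ whose gradient is tangent on $K$ and which satisfies*
$$\sup_K|F-L_i|\le C\delta,\qquad\sup_K\|\nabla F\|\le C,\qquad\operatorname{Lip}(\nabla F)\le C/\delta.\tag{8}$$
*If $w^\star\in K^j\setminus K^{j-1}$ with $j\ge1$ and $\delta<\operatorname{dist}(w^\star,K^{j-1})$, one can also require $\nabla F(w^\star)=\Pi_{w^\star}\nabla L_i(w^\star)$.*

**Proof.** List the points of $K^0$, and then the pieces from Lemma A2(c) in order of increasing $j$. Start with $F=L_i$ and correct it on one piece at a time. The number of pieces does not depend on $\delta$, so the constants in (8) may increase at each step.

Suppose that $F$ satisfies (8) and that $\nabla F$ is tangent on the union $Z$ of the earlier pieces. Let $A$ be the next piece, at level $j$. On $K^j$ define the normal component
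$$N(w)=(I-\Pi_w)\nabla F(w).$$
It is bounded by $C$ and vanishes on $Z$.

**Step 1: $\operatorname{Lip}(N)\le C/\delta$.** For $j=0$ this holds because $K^0$ is finite. Let $j\ge1$, and put $d(w)=\operatorname{dist}(w,K^{j-1})$.

Extend $\nabla F|_{K^{j-1}}$ to a $(C/\delta)$-Lipschitz tangent field $V$ on $K$, and put $W=\nabla F-V$. Then
$$N=(I-\Pi)W,\qquad\operatorname{Lip}(W)\le C/\delta,\qquad\|W(w)\|\le Cd(w)/\delta.$$
This proves the Lipschitz bound for pairs with a point in $K^{j-1}$.

Let $w,w'\in K^j$ with $0<d(w)\le d(w')$. For a unit vector $e\in\mathcal T_w$, the field equal to $0$ on $K^{j-1}$ and $e$ at $w$ has Lipschitz constant $1/d(w)$. Extending it shows that
$$\|(I-\Pi_{w'})\Pi_w\|\le C\|w-w'\|/d(w).$$
The same bound holds for $(I-\Pi_w)\Pi_{w'}$. Since $\Pi_w-\Pi_{w'}=(I-\Pi_{w'})\Pi_w-\Pi_{w'}(I-\Pi_w)$, we obtain
$$\|N(w)-N(w')\|\le\|\Pi_w-\Pi_{w'}\|\,\|W(w)\|+\|W(w)-W(w')\|\le C\|w-w'\|/\delta.$$

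**Step 2: Removing $N$ on $A$.** Let $O=\{w\in\mathcal H:\operatorname{dist}(w,A)\ge\delta\}$. Put $G=N$ on $A$ and $G=0$ on $Z\cup O$. We verify (R4) with $M=C/\delta$.

If $w\in A$ and $w'\in Z\cup O$, then $\|G(w)\|\le M\|w-w'\|$. This follows from Step 1 when $w'\in Z$, and from boundedness when $w'\in O$. It implies both conditions of (R4) for such pairs, in either order.

If $w,w'\in A$, the first condition is Step 1. For the second, join them by a path $\gamma$ from Lemma A2(c). Since $N(\gamma)\perp\gamma'$,
$$|\langle N(w),w'-w\rangle|=\Big|\int\langle N(w)-N(\gamma),\gamma'\rangle\Big|\le\frac C\delta\|w-w'\|^2.$$

Let $b$ be given by (R4). Both $b$ and $\nabla b$ vanish on $O$. Elsewhere, Taylor's formula at a point of $A$ within distance $\delta$ gives $|b|\le C\delta$ and $\|\nabla b\|\le C$. Thus $F-b$ satisfies (8). Its gradient equals $\nabla F$ on $Z$ and $\Pi\nabla F$ on $A$, which completes the induction.

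For the last assertion, insert $\{w^\star\}$ as an additional first piece at level $j$. Earlier corrections have zero gradient at $w^\star$ because $w^\star\in O$, and later ones because $w^\star\in Z$. ∎

**Proof of Lemma 1.** Take $u$ from Lemma A1 and $F$ from Lemma A3. Put $w_\theta=(\sqrt{r_\theta},0,0)$ and $f(\theta)=F(w_\theta)$. Part (a) follows from (8): use Taylor's formula when $h(\theta,\theta')\le\delta$, and the bound on $|f-u_i|$ otherwise.

**Step 1: The score.** The tangent field $v=(DL\,\nabla F)\circ\Psi$ satisfies $\|v\|\le C$ and $\operatorname{Lip}(v)\le C/\delta$. Lemma A2(a) gives $a_\theta\in\mathcal V_\theta$ with
$$\|a_\theta\|\le C/\delta,\qquad Du(\theta)a_\theta=v^u(u(\theta),0,0).$$
By (5), every $\rho\in\mathcal E$ satisfies
$$|D\rho(\theta')a_{\theta'}-D\rho(\theta)a_\theta|\le C\|\rho\|\Delta/\delta.\tag{9}$$
Put $\dot r_\theta=Dr(\theta,\cdot)a_\theta$ and $S_\theta=\dot r_\theta/r_\theta$. By (9), $S_\theta(x)$ is continuous in $\theta$, hence jointly measurable. Also
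$$\nabla F(w_\theta)=\big(\tfrac12S_\theta\sqrt{r_\theta},0,0\big).$$
Thus $\mathbb E_\theta S_\theta^2=4\|\nabla F(w_\theta)\|^2$, and (7) gives $|S_\theta|\le CB^2$. Since $\mathbb E_Qr_\theta=1$ on $\Theta$ and $a_\theta\in\mathcal V_\theta$, we have $\mathbb E_\theta S_\theta=0$. This proves (b).

If $w_{\theta^\star}\notin K^0$, the corresponding base point of $Y$ has a nonzero tangent vector $e=(e^u,0,0)$. Since $DL\,Je=e$, some $\nabla L_i(w_{\theta^\star})$ has a nonzero tangent component. The last assertion of Lemma A3 now gives the last assertion of Lemma 1.

For (c), condition on $\mathcal F_t$ and drop the index $t$. Write $r,\dot r,S$ for the functions at $\theta=\widehat\theta_t$, and use primes for those at $\theta'=\widehat\theta_{t+1}$. Let $P$ denote expectation under $\mathbb P_\theta$, with $\theta'$ held fixed, and let $P_n$ be the sample average. For $g\in\{1,\phi_1,\dots,\phi_k,S\}$, define
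$$G_g=(P_n-P)[g\,\mathbf r/r]\in\mathcal E,\qquad\Gamma=\sum_g\|G_g\|+|(P_n-P)B^6|.$$
The integrands do not depend on $\theta'$ and have norm at most $CB^6$. By (R5),
$$\|\Gamma\|_{L^{2m}}\le Cb_m\sqrt{m/n}.\tag{10}$$

**Step 2: The step size.** Put $q=\sqrt{r'/r}-1$. Then $\log(r'/r)\le2q=(r'/r-1)-q^2$. The first condition in (1), together with (4), gives
$$P_nq^2\le G_1(\theta')-G_1(\theta)+\eta\le C\Gamma\Delta+\eta.$$
For each $j\le k$,
$$u_j(\theta')-u_j(\theta)=P_n[\phi_j(2q+q^2)]-\big(G_{\phi_j}(\theta')-G_{\phi_j}(\theta)\big).$$
Hence $\Delta\le C(\sqrt X+X)$, where $X=\Gamma\Delta+\eta$. Since $\Delta$ is bounded, $\Delta\le C\sqrt X$. Therefore
$$\Delta^2\le C(\Gamma^2+\eta).\tag{11}$$

**Step 3: Using stationarity.** Expand $F$ at the new point $w_{\theta'}$:
$$\begin{aligned}f(\theta')-f(\theta)&=\tfrac12\mathbb E_Q\big[S'\sqrt{r'}(\sqrt{r'}-\sqrt r)\big]+O(\Delta^2/\delta)\\&=\tfrac14\mathbb E_Q[S'(r'-r)]+\tfrac14\mathbb E_Q\big[S'(\sqrt{r'}-\sqrt r)^2\big]+O(\Delta^2/\delta).\end{aligned}$$
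The middle term is $O(\Delta^2)$ by (6), and $\mathbb E_Q[S'r']=0$. The second condition in (1) gives $|P_nS'|\le\eta\|a_{\theta'}\|\le C\eta/\delta$. Thus
$$f(\theta')-f(\theta)=\tfrac14(P_n-P)S'+O\big((\Delta^2+\eta)/\delta\big).\tag{12}$$

**Step 4: Replacing $S'$ by $S$.** We have the identities
$$S'-S=\frac{\dot r'-\dot r}{r}-S'\,\frac{r'-r}r=\frac{\dot r'-\dot r}{r}-S\,\frac{r'-r}r-(S'-S)\frac{r'-r}r.$$
The first, with (6) and (9), gives $|S'-S|\le CB^4\Delta/\delta$. The final term of the second is therefore at most $CB^6\Delta^2/\delta$ in absolute value. Applying $P_n-P$ to the other two terms gives
$$\big(DG_1(\theta')a_{\theta'}-DG_1(\theta)a_\theta\big)-\big(G_S(\theta')-G_S(\theta)\big),$$
which is $O(\Gamma\Delta/\delta)$ by (9) and (4). Since $(P_n+P)B^6\le C+\Gamma$ and $\Delta\le C$,
$$|(P_n-P)(S'-S)|\le C(\Gamma\Delta+\Delta^2)/\delta.$$
Combining this with (11), (12) and $PS=0$ yields
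$$\big|f(\theta')-f(\theta)-\tfrac14P_nS\big|\le C(\Gamma^2+\eta)/\delta.$$
Part (c) follows from (10). ∎

The last lemma supplies the ripples for Theorem 3. Its notation is independent of the preceding proofs.

**Lemma A4.** *For every sufficiently small $\varepsilon>0$, there are $v\in(0,1)$, a smooth periodic function $g$ with $|g|\le1$ and $|g'|\le3\varepsilon$, and a 2-Lipschitz function $F$ with the following properties. The function $F(x)-x$ has the period of $g$ and is bounded by 1. If $\xi\sim N(0,I_2)$ and $x'$ is the abscissa of the point of the graph of $g$ nearest to $(x,g(x))+\xi$, then*
$$0.9v\le\mathbb E F(x')-F(x)\le1.1v\quad\text{for every }x\in\mathbb R.$$

**Proof.** Let $\psi(\alpha)=\cos\alpha+\sin3\alpha$. For a frequency $\omega>0$ to be fixed below, define the unit-speed curve
$$\gamma(s)=\int_0^s\big(\cos(\varepsilon\psi(\omega z)),\sin(\varepsilon\psi(\omega z))\big)\,dz.$$
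Since $\psi(\alpha+\pi)=-\psi(\alpha)$, for small $\varepsilon$ this is the graph of a periodic $g$ with the stated bounds.

**Step 1: The transition law.** Let $\gamma(s')$ be the point nearest to $\gamma(s)+\xi$. Then $|s'-s|\le3\|\xi\|$. If $\|\xi\|\le\varepsilon^{-1/2}$, the function $t\mapsto\|\gamma(t)-\gamma(s)-\xi\|^2$ is strictly convex on $|t-s|\le3\varepsilon^{-1/2}$, because $\|\gamma''\|=O(\varepsilon)$. In that range, $s'>t$ exactly when
$$\langle\xi,\gamma'(t)\rangle>H(s,t):=\int_s^t\cos\big(\varepsilon\psi(\omega t)-\varepsilon\psi(\omega z)\big)\,dz.$$
The excluded values of $\xi$ and $t$ have Gaussian tails. Thus, for any $C^1$ function $F_0$ with $|F_0'|\le2$,
$$\mathbb EF_0(s')-F_0(s)=\int F_0'(t)\big[1_{\{t>s\}}-\Phi(H(s,t))\big]\,dt+O(\varepsilon^6)\tag{13}$$
uniformly in $s$, where $\Phi$ is the standard normal distribution function.

**Step 2: Making the drift constant.** With $d=t-s$, we have $H=d-\varepsilon^2A+\varepsilon^4A_2+O(\varepsilon^6|d|)$, where
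$$A(s,t)=\frac12\int_s^t(\psi(\omega t)-\psi(\omega z))^2dz,\qquad A_2(s,t)=\frac1{24}\int_s^t(\psi(\omega t)-\psi(\omega z))^4dz.$$
Take $F_0(0)=0$ and $F_0'=1+\varepsilon^2f_1+\varepsilon^4f_2$, where $f_1,f_2$ are mean-zero trigonometric polynomials in $\omega s$. Define
$$\mathcal Lf(s)=\int f(s+z)\big[1_{\{z>0\}}-\Phi(z)\big]\,dz.$$
With $q=e^{-\omega^2/2}$, this operator annihilates constants and multiplies $e^{ij\omega s}$ by $(q^{j^2}-1)/(ij\omega)$ for $j\ne0$. By Taylor's formula, (13) equals
$$\varepsilon^2(\mathcal Lf_1+p_1)+\varepsilon^4(\mathcal Lf_2+p_2)+O(\varepsilon^6),$$
where, for standard normal $Z$ and with $A,A_2$ evaluated at $(s,s+Z)$,
$$p_1(s)=\mathbb EA,\qquad p_2(s)=\mathbb E\big[f_1(s+Z)A+\tfrac12ZA^2-A_2\big].$$
Both are trigonometric polynomials. Write $\langle\cdot\rangle$ for the average over a period. The averages over $s$ of $A(s,s+d)$ and $A_2(s,s+d)$ are odd in $d$. In particular $\langle p_1\rangle=0$, so we can choose $f_1$ with $\mathcal Lf_1=-p_1$. Next choose $f_2$ with $\mathcal Lf_2=\langle p_2\rangle-p_2$. The drift is then $J\varepsilon^4+O(\varepsilon^6)$, where
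$$J=\big\langle f_1(t)\,\mathbb EA(t-Z,t)\big\rangle+\tfrac12\big\langle\mathbb E[ZA(t-Z,t)^2]\big\rangle.\tag{14}$$

**Step 3: $J\ne0$ for some $\omega$.** Let $\psi_1,\psi_2$ be the mean-zero primitives of $\psi$ and $\psi^2-1$. With $\alpha=\omega t$ and $\beta=\omega s$,
$$A=\frac d2(\psi(\alpha)^2+1)+\frac{W(\alpha,\beta)}\omega,\qquad W=-\psi(\alpha)\big(\psi_1(\alpha)-\psi_1(\beta)\big)+\frac{\psi_2(\alpha)-\psi_2(\beta)}2.$$
We use
$$\mathbb Ee^{ij\omega Z}=q^{j^2},\qquad\mathbb EZe^{ij\omega Z}=ij\omega q^{j^2},\qquad\mathbb EZ^2e^{ij\omega Z}=(1-j^2\omega^2)q^{j^2}.$$
Let $\mathcal R$ be the class of functions of $\omega$ of the form $R_0(q)+\omega^2q^4R_1(q)$, with $R_0,R_1$ rational and finite at $0$.

Since $\psi^2$ has only even harmonics, the Fourier coefficients of $\omega p_1$ lie in $\mathcal R$. So do those of $f_1$. The coefficients of $\omega\,\mathbb EA(t-Z,t)$ are polynomials in $q$. Hence $\omega$ times the first term of (14) lies in $\mathcal R$.

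Expand the square in the second term. The $d^2$ part contributes zero, since $\mathbb EZ^3=0$. The $W^2$ part contributes a polynomial in $q$ to $\omega J$. The cross term contributes
$$\tfrac12\mathbb E\big[Z^2\big\langle(\psi(\alpha)^2+1)W(\alpha,\alpha-\omega Z)\big\rangle\big].$$
Every harmonic of $W$ in $\beta$ except the first gives an element of $\mathcal R$. The first harmonic is $\psi(\alpha)\sin\beta$, and
$$\big\langle(\psi^3+\psi)\sin\alpha\big\rangle=3\big\langle\cos^2\alpha\,\sin\alpha\,\sin3\alpha\big\rangle=\tfrac38.$$
Its contribution is therefore $\frac3{16}(1-\omega^2)q$. We conclude that
$$\omega J=R_0(q)+\omega^2\big(-\tfrac3{16}q+q^4R_1(q)\big)$$
for some $R_0,R_1$ as above. If $J$ vanished for every $\omega$, then $\omega^2=-2\log q$ would be a rational function of $q$, which is false. Fix $\omega$ with $J\ne0$.

**Step 4: Passing to the abscissa.** The abscissa of $\gamma(s)$ is $x(s)=c_\varepsilon s$ plus a periodic function of size $O(\varepsilon^2)$, where $c_\varepsilon=1+O(\varepsilon^2)$. Put $F(x(s))=c_\varepsilon F_0(s)$ and $v=|J|\varepsilon^4$. If $J<0$, replace $g(x)$ and $F(x)$ by $g(-x)$ and $-F(-x)$. All the claims hold for small $\varepsilon$. ∎

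## A.3 Proof of Theorems

**Proof of Theorem 1.** By monotone convergence we may take $T<\infty$. Put $\delta=b_m\sqrt{m\tau_T}$. Since $h\le\sqrt2$, we may assume that $\delta\le1$. Fix $i\le k$ and sum the expansion in Lemma 1(c):
$$f(\widehat\theta_t)-f(\theta^\star)=M_t+\sum_{s<t}R_s.\tag{15}$$
Here $M_t$ is a sum of martingale differences, one for each observation. Those from generation $s$ have $L^m$ norm at most $Cb_m/n_s$. By (R5) and Doob's inequality,
$$\big\|\sup_{t\le T}|M_t|\big\|_{L^m}\le Cb_m\sqrt{m\tau_T}=C\delta.$$
Minkowski's inequality gives
$$\Big\|\sum_{s<T}|R_s|\Big\|_{L^m}\le Cmb_m^2\tau_T/\delta=C\delta.$$
Since $|f-u_i|\le C\delta$, the same bound holds for $\sup_{t\le T}|u_i(\widehat\theta_t)-u_i(\theta^\star)|$. Summing over $i$ proves the moment bound.

If $B$ is bounded, then so is $b_m$, uniformly in $m$. Markov's inequality with $m=c\epsilon^2/\tau_T$ gives (3). When this value is below 2, (3) holds by enlarging $C$.

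Finally, restarting at generation $t$ gives $\mathbb E\sup_{s\ge t}h^2(\widehat\theta_s,\widehat\theta_t)\le C(\tau_\infty-\tau_t)$. If $\tau_\infty<\infty$, the diameters of the tails of the trajectory thus decrease to zero almost surely. ∎

**Proof of Theorem 2.** Use the last assertion of Lemma 1 to fix $f$ with $\mathbb E_{\theta^\star}S_{\theta^\star}^2>0$. Constants may now depend on $\theta^\star$. Put $h_t=h(\widehat\theta_t,\theta^\star)$ and $X_t=f(\widehat\theta_t)-f(\theta^\star)$, so that $|X_t|\le Ch_t$. By Lemma 1(b), there is $\epsilon_1>0$ such that $\mathbb E_\theta S_\theta^2\ge c$ whenever $h(\theta,\theta^\star)<\epsilon_1$.

**Part (1).** If $\tau_T$ is small enough, Theorem 1 gives $\mathbb P(h_t<\epsilon_1)\ge1/2$ for all $t\le T$. Hence $\mathbb EM_T^2\ge c\tau_T$ in (15), and
$$\|X_T\|_{L^2}\ge c\sqrt{\tau_T}-C\tau_T.$$
This gives the lower bound for small $\epsilon_0$. The upper bound is Theorem 1.

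**Part (2).** Let $\xi_t=X_{t+1}-X_t$. Lemma 1 and (R5) give
$$|\mathbb E[\xi_t\mid\mathcal F_t]|\le C/n_t,\qquad\mathbb E[|\xi_t|^3\mid\mathcal F_t]\le Cn_t^{-3/2}.$$
If $\epsilon_0$ is small and $n_t\ge\epsilon^{-4}$, they also give $\mathbb E[\xi_t^2\mid\mathcal F_t]\ge c/n_t$ on $\{h_t<\epsilon\}$.

The convex function $\chi(x)=\sqrt{x^2+\epsilon^2}$ satisfies $|\chi'|\le1$ and $|\chi'''|\le C/\epsilon^2$. On $\{h_t<\epsilon\}$ we have $\chi''(X_t)\ge c/\epsilon$. For $n_t\ge\epsilon^{-4}$, Taylor's formula therefore yields
$$\mathbb E\chi(X_{t+1})-\mathbb E\chi(X_t)\ge\frac1{n_t}\Big(\frac c\epsilon\,\mathbb P(h_t<\epsilon)-C\Big).$$
The sequence $\mathbb E\chi(X_t)$ is bounded and $\sum1/n_t=\infty$. Hence $\liminf_t\mathbb P(h_t<\epsilon)\le C\epsilon/c$. ∎

**Proof of Theorem 3.** For any compact $\Theta$, the estimate $\widehat\theta_{t+1}$ is the point of $\Theta$ nearest to $\widehat\theta_t+n_t^{-1/2}\xi_t$, with independent $\xi_t\sim N(0,I_2)$. It is almost surely unique, and the step has length at most $2n_t^{-1/2}\|\xi_t\|$. Summing the expected step lengths proves (1). We now construct $\Theta$ and prove (2).

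**Step 1: The curve.** Choose small $\varepsilon_j>0$ with $\sum_j\varepsilon_j\le1/50$, and take $g_j,F_j,v_j$ from Lemma A4. Let $\Theta_0$ be the unit circle. Given $\Theta_{j-1}$, with length $l_j$, arclength parametrization $\gamma$ and left unit normal $\nu$, let $\Theta_j$ be the curve
$$s\mapsto\gamma(s)+\sigma_jg_j(s/\sigma_j)\nu(s).$$
We require that $l_j/\sigma_j$ be a multiple of the period of $g_j$, that $\sigma_j\sup\|\gamma''\|\le\varepsilon_j$, and that $\sigma_{j+1}\le\sigma_j/2$. Step 2 imposes further upper bounds on $\sigma_j$.

Let $\beta_j$ be the parametrization of $\Theta_j$ inherited from the circle. Inductively, $\|\beta_j'-\beta_{j-1}'\|\le5\varepsilon_j$ and $\|\beta_j'-\beta_0'\|\le1/10$. Consequently,
$$\|\beta_j(\alpha)-\beta_j(\alpha')\|\ge(2/\pi-1/10)|\alpha-\alpha'|\quad\text{for }|\alpha-\alpha'|\le\pi.$$
Each $\Theta_j$ is therefore embedded and has length above 5, and its chords are at least one third of the corresponding distances along the curve. The curves converge in $C^1$ to an embedded curve $\Theta$, within Hausdorff distance $2\sigma_{j+1}$ of $\Theta_j$.

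**Step 2: The drift survives at scale $\sigma_j$.** For $\theta\in\Theta$, let $\theta'$ be the point of $\Theta$ nearest to $\theta+\sigma\xi$. Let $s,s'$ be the arclength coordinates of their projections onto $\Theta_{j-1}$, chosen with $|s'-s|\le l_j/2$. These projections are unique when $\sigma_j$ is small. Put
$$I=F_j(s'/\sigma_j)-F_j(s/\sigma_j).$$
For $\sigma\le2\sigma_j$, the chord bound gives $|I|\le C(1+\|\xi\|)$ with $C$ absolute.

We claim that there is $\lambda_j\in(0,1/2)$, depending only on $\Theta_{j-1}$ and $\varepsilon_j$, such that
$$v_j/2\le\mathbb EI\le2v_j\quad\text{for all }\theta\in\Theta\tag{16}$$
whenever $\sigma_j\le\lambda_j$, $|\sigma/\sigma_j-1|\le\lambda_j$, and $\Theta$ is any compact set within Hausdorff distance $2\lambda_j\sigma_j$ of $\Theta_j$.

Otherwise, take counterexamples with $j$ fixed and $\lambda_j\to0$. Center each at $\gamma(s_0)$, where $s_0$ begins the ripple period containing $s$. Rotate the tangent to the horizontal and dilate by $1/\sigma_j$. The sets $\Theta$ converge locally in Hausdorff distance to the graph of $g_j$, and the rescaled arclength coordinate converges to the abscissa. Along a subsequence, the starting points converge to a point of that graph.

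For almost every $\xi$, the nearest point of the graph is unique, so the rescaled points $\theta'$ converge to it. By dominated convergence and Lemma A4, $\mathbb EI$ converges to a value in $[0.9v_j,1.1v_j]$. This contradiction proves the claim.

Choose the scales successively so that, in addition,
$$\sigma_j\le(\lambda_jv_j/j)^j,\qquad\sigma_{j+1}\le\lambda_j\sigma_j.$$
Then (16) holds for the final curve and every $j$, provided that $|\sigma/\sigma_j-1|\le\lambda_j$.

**Step 3: The schedule stays at each scale long enough.** Fix $n$ and $0<a<2$. Put
$$t_j=\lceil(n\sigma_j^2)^{-1/a}\rceil,\qquad N_j=\lfloor1/(v_j\sigma_j)\rfloor.$$
Since $2/a>1$, our choice of $\sigma_j$ gives
$$(N_j+1)(n\sigma_j^2)^{1/a}\le2n^{1/a}\sigma_j^{2/a-1}/v_j=o(\lambda_j).$$
For large $j$, the noise level $\sigma=n_t^{-1/2}$ therefore satisfies $|\sigma/\sigma_j-1|\le\lambda_j$ throughout $t_j\le t<t_j+N_j$.

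Sum $\sigma_jI$ over these steps. By (16), the conditional means sum to a value in $[1/2-o(1),2]$. The centered sum has variance at most $CN_j\sigma_j^2\le C\sigma_j/v_j\to0$. The total thus lies in $[0.45,2.05]$ with probability tending to one.

The sum telescopes, and differs by at most $2\sigma_j$ from the signed arclength displacement along $\Theta_{j-1}$. On this event, for large $j$, that displacement lies in $[0.4,2.1]$ and is less than half the length of the curve. The chord bound gives
$$\|\widehat\theta_{t_j+N_j}-\widehat\theta_{t_j}\|\ge0.4/3-4\sigma_j\ge1/8.$$
Hence
$$\mathbb P\big(\|\widehat\theta_{t_j}-\theta^\star\|\ge\tfrac1{16}\big)+\mathbb P\big(\|\widehat\theta_{t_j+N_j}-\theta^\star\|\ge\tfrac1{16}\big)\ge1-o(1),$$
which proves (2). ∎

## A.4 Proof of the Corollary

**Proof of Corollary 1.** Since $n_t=\lceil c_tn\rceil$ and $\eta_t\le1/n_t$,
$$\frac1{2n}\sum_{t\ge0}\frac1{c_t}\le\tau_\infty\le\frac2n\sum_{t\ge0}\frac1{c_t}.$$
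If the series converges, Theorem 1 and Markov's inequality give (2).

If it diverges, choose $\mathbb P_{\theta^\star}$ outside the finite exceptional set of Theorem 2, and choose $\epsilon\le\epsilon_0$ with $C\epsilon\le1/2$. For every $n\ge\epsilon^{-4}$, Theorem 2 gives
$$\limsup_{T\to\infty}\mathbb P\big(h(\widehat\theta_T,\theta^\star)\ge\epsilon\big)\ge1/2,$$
so (2) fails. ∎
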